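# Sharp Thresholds for the Linear Bias of Leaky ReLU Networks on High-Dimensional XOR Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Frei, Vardi, Bartlett, Srebro and Hu showed that on nearly-orthogonal data, gradient flow turns a two-layer leaky ReLU network into a linear classifier. On high-dimensional XOR cluster data this forces 50% test error. We determine how far this failure extends. For $n$ samples in dimension $d\ge n^2\log^5 n$, cluster means of norm $\|\mu\|$ and leaky slope $\gamma$, let $\theta=\frac{1-\gamma}{4\gamma}\cdot\frac{n\|\mu\|^2}{d}$. There are three distinct thresholds. Every KKT point of the margin problem is a linear classifier for $\theta<1$, and this fails just above $1$. Gradient flow from small Gaussian initialization keeps returning a linear classifier up to $\theta=\frac12\log n$. Gradient descent with a step size that dominates the initialization keeps doing so up to $\theta\approx n^{1/3}$. Above its threshold, each algorithm has exponentially small test error in the infinite-time limit. In particular, gradient descent can need polynomially more samples than gradient flow started from the same initialization.

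## 1 Introduction

Gradient-based training often returns a simple network, even where a more complex one would predict better. Frei, Vardi, Bartlett, Srebro and Hu [FVB+23] proved a strong form of this for two-layer networks with the activation $\phi(z)=\max(z,\gamma z)$. Suppose that the training inputs satisfy
$$\min_i\|x_i\|^2\ge 3\gamma^{-3}\,\frac{\max_i\|x_i\|^2}{\min_i\|x_i\|^2}\; n\max_{i\ne k}|\langle x_i,x_k\rangle| .\tag{1}$$
Then gradient flow converges in direction to a network of rank at most two with a linear decision boundary. Their example of the harm this can cause is the XOR distribution, with Gaussian clusters at $\pm\mu_+$ in one class and at $\pm\mu_-$ in the other. There, the limiting classifier has test error $1/2$.

Let $N=d/\|\mu\|^2$, where $\|\mu\|$ is the norm of the cluster means. On XOR data, condition (1) imposes two requirements. The noise forces $d=\tilde\Omega(n^2)$, and the cluster means force $n\le(1+o(1))\gamma^3N/3$. We keep the first requirement and ask how many samples can be added before the trained network stops being linear. We find three different answers.

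| Statement | Threshold in $\theta=\frac{(1-\gamma)n}{4\gamma N}$ | Threshold in $n$ |
|---|---|---|
| Every KKT point is linear | $1$ | $\frac{4\gamma}{1-\gamma}N$ |
| Gradient flow from small Gaussian initialization has a linear limit | $\frac12\log n$ | $\frac{2\gamma}{1-\gamma}N\log N$ |
| Gradient descent whose first step dominates the initialization has a linear limit | order $n^{1/3}$ | order $N^{3/2}$ |

The first two thresholds are sharp, including their constants. The third is sharp in order at fixed width. Above the last two, the test error falls from $1/2$ to $\exp(-\Omega(\|\mu\|^2))$.

The first row shows that on this example, the description of KKT points in [FVB+23] extends by a factor of $12/(\gamma^2(1-\gamma))$ in the sample size and no further. The other two rows are algorithmic lower bounds beyond that point. They hold where the classifiers of maximum margin are far from linear, so they require an analysis of the whole trajectory.

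### Related work

**Implicit bias in leaky ReLU networks.** Gradient flow on homogeneous networks converges in direction to KKT points [LL20, JT20]. Sarussi et al. [SBG21] showed that agreement among the neurons yields a linear boundary, and Lyu et al. [LLWA21] obtained linear classifiers on symmetric, linearly separable data. After [FVB+23], the nearly-orthogonal case was developed further in [FVBS23], and for gradient descent by Kou et al. [KCG23]. Hashimoto [Has26] proved that gradient descent reaches agreement in one step and keeps it, when the vectors $y_ix_i$ are nearly orthogonal or all positively correlated. Our lower bound for gradient descent follows the same outline, but XOR data with $\theta\to\infty$ satisfy neither hypothesis. Karhadkar et al. [KGM+24] avoid near-orthogonality, for the hinge loss on a two-cluster model.

**Learning XOR.** Positive results for non-leaky activations include [FCB23, GWWM23, Gla24]. The closest is by Xu et al. [XWF+24]. They show that ReLU networks learn XOR clusters within $\sqrt n$ steps in a regime with $d\ge Cn^2\|\mu\|^2$, far below all of our thresholds. As in their work, features here grow from an imbalance between the numbers of active samples in opposite clusters. With a leaky activation, this imbalance must be amplified before the leak erases it.

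**Escaping a random initialization.** Neurons decouple early in training when the initialization is small [MBG18, BF24]. The amplification of a small initial overlap explains logarithmic factors for online SGD [BGJ21]. For full-batch methods on Gaussian index models, see [KJW+26, MW26]. Our late-phase arguments build on the idea behind loss ratio bounds [CL21, FVB+23]: a sample with a larger margin receives a smaller weight. We know of no earlier matching bounds for leaky networks on XOR data.

## 2 Preliminaries

**Notations.** The slope $\gamma\in(0,1)$ is fixed and $n\to\infty$. All other parameters may depend on $n$. "With high probability" means with probability $1-o(1)$. The constants $c,C>0$, and those in $O(\cdot)$, depend only on $\gamma$ and on the fixed $\varepsilon$ of a theorem. We write $\Phi$ for the standard Gaussian distribution function.

**Data.** Let $\mu_+,\mu_-\in\mathbb R^d$ be orthogonal, each of norm $\|\mu\|$. As in [FVB+23, Section 5], a sample is
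$$x=\tau\mu_{\tilde y}+\xi,\qquad y=\operatorname{sign}\big(|\langle\mu_+,x\rangle|-|\langle\mu_-,x\rangle|\big),$$
where $\tau,\tilde y$ are uniform signs and $\xi\sim\mathsf N(0,I_d)$, all independent. Note that $\mathbb P(y\ne\tilde y)\le4e^{-\|\mu\|^2/8}$. The training set consists of $n$ independent samples. We put
$$s=\frac{n\|\mu\|^2}{d},\qquad\theta=\frac{1-\gamma}{4\gamma}\,s .$$

**Neural networks.** We consider $f(x;W)=\sum_{j=1}^ma_j\phi(\langle w_j,x\rangle)$. Half of the $a_j$ are fixed at $1/\sqrt m$ and half at $-1/\sqrt m$. Throughout, we assume
$$d\ge n^2\log^5n,\qquad\log^2n\le\|\mu\|^2\le d,\qquad2\le m\le n^{10}.$$

The test error is $\mathrm{err}(W)=\mathbb P(y\ne\operatorname{sign}f(x;W))$. We call $W$ *collapsed* if all positive neurons equal one vector $w_+$ and all negative neurons equal a different vector $w_-$. Since $\phi$ is strictly increasing, a collapsed network has $\operatorname{sign}f(x;W)=\operatorname{sign}\langle w_+-w_-,x\rangle$. Its test error is $1/2$, because $(x,y)$ and $(-x,y)$ have the same law.

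**Gradient descent and gradient flow.** We minimize the logistic loss $\hat L(W)=\frac1n\sum_i\log(1+e^{-q_i})$, where $q_i=y_if(x_i;W)$. Gradient flow is any absolutely continuous solution of $\dot W\in-\partial^\circ\hat L(W)$, where $\partial^\circ$ is the Clarke subdifferential. Gradient descent has step size $\alpha>0$ and may use any value $\phi'(0)\in[\gamma,1]$. Unless stated otherwise, the entries of $W(0)$ are independent $\mathsf N(0,\omega^2)$ variables.

## 3 The Threshold for KKT Points

Consider the margin problem
$$\min_W\tfrac12\|W\|_F^2\quad\text{s.t.}\quad y_if(x_i;W)\ge1\ \text{ for all }i.\tag{2}$$
We use the following known facts in this section only.

**Theorem 3.1** ([LL20, JT20]). *Every global optimum of (2) is a KKT point. Along gradient flow, $\frac{\mathrm d}{\mathrm dt}\hat L=-\|\dot W\|_F^2$ for almost every $t$. If $\hat L<\log(2)/n$ at some time, then gradient flow converges in direction to a KKT point of (2).*

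**Theorem 3.2.** *Fix $\varepsilon>0$. The following hold with high probability.*

1. *If $\theta\le1-\varepsilon$, then (2) has exactly one KKT point. It is collapsed, it is the global optimum, and it satisfies every constraint with equality. Gradient flow converges to it in direction from every initialization.*
2. *If $1+\varepsilon\le\theta\le1/\varepsilon$ and $4\mid m$, then (2) has a KKT point of rank four with test error at most $\exp(-c\|\mu\|^2)$.*

The proof is in Appendix B. To see where the threshold comes from, suppose that all KKT multipliers are equal. Consider a positive neuron that is active on the cluster at $\mu_+$ and inactive on the cluster at $-\mu_+$. On a sample from the latter cluster, its preactivation is proportional to $\gamma-(1-\gamma)s/4=\gamma(1-\theta)$. The first term comes from the sample itself, through the leak, and the second from the cluster means. The assumed pattern is therefore consistent when $\theta>1$. Most of the proof goes into ruling out unequal multipliers and irregular patterns when $\theta<1$.

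## 4 The Thresholds for Gradient Flow and Gradient Descent

**Definition 4.1.** A trajectory *collapses* if $\hat L(W(t))\to0$, every limit point of $W(t)/\|W(t)\|_F$ is collapsed, and $\mathrm{err}(W(t))\to1/2$ as $t\to\infty$. It *learns* if $\hat L(W(t))\to0$ and $\limsup_{t\to\infty}\mathrm{err}(W(t))\le\exp(-c\|\mu\|^2)$.

Our main result locates the transition between these outcomes for gradient flow.

**Theorem 4.2.** *Fix $\varepsilon>0$, and run gradient flow with $0<\omega\le n^{-3}(md)^{-1/2}$.*

1. *If $\theta\le(\frac12-\varepsilon)\log n$, then it collapses with high probability.*
2. *If $\theta\ge(\frac12+\varepsilon)\log n$, then it learns with probability at least $1-4e^{-m/36}-o(1)$.*

For gradient descent, [FVB+23, Theorem 4.2] takes the initialization to be much smaller than one step, which makes the stable rank drop at once. That theorem concerns smoothed activations. The next result covers all the step sizes and nonzero initialization scales that it permits, for the leaky ReLU itself.

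**Theorem 4.3.** *Run gradient descent with $\alpha\le1/(nd)$ and $0<\omega\le\alpha/(n\sqrt m)$.*

1. *If $\theta^3\log m=o(n)$, then it collapses with high probability.*
2. *If $\theta^3/n\to\infty$, then it learns with probability at least $1-4e^{-m/36}-o(1)$.*

The proofs are in Appendices C–E. We outline the ideas here.

Let $B$ be the overlap of a positive neuron with $\mu_+$, in units of its initial preactivations. Initially $B$ is of order $\sqrt{\theta/n}$. The leak pushes every inactive positive sample towards activation. In a suitable time variable $u$, the active fractions of the two positive clusters are about $\Phi(u+B)$ and $\Phi(u-B)$. While $B$ is small,
$$B'(u)\approx\theta\,[\Phi(u+B)-\Phi(u-B)]\approx2\theta\,\Phi'(u)\,B .$$
The growth stops once all samples are active, so the total amplification is only $e^\theta$, however long we train. The neuron specializes to one cluster if $e^\theta\sqrt{\theta/n}\gg1$. This gives the threshold $\frac12\log n$.

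Gradient descent crosses this whole period in one step. It gains a factor of order $\theta$ in place of $e^\theta$, and so it needs $\theta\sqrt{\theta/n}\gg1$.

Two difficulties remain. First, summing the pairwise noise correlations gives an error far larger than the initial overlap. We recover cancellation by showing that the dynamics nearly preserve the order of the samples in each cluster. Second, the early outcome must persist for all time. On XOR data the loss weights of opposite clusters can become unequal, and neurons can stay at the kink of $\phi$. We handle this with barrier arguments that apply to both algorithms.

## 5 Implications of the Thresholds

**A polynomial gap between the two algorithms.** Every initialization allowed in Theorem 4.3 is also allowed in Theorem 4.2. Take $\|\mu\|=d^\beta$, as in [FVB+23]. Our dimension assumption holds at the gradient flow threshold for all $\beta\in(\frac14,\frac12)$, and at both thresholds for $\beta\in(\frac13,\frac12)$. Gradient flow then needs $\tilde\Theta(d^{1-2\beta})$ samples, while gradient descent needs $\tilde\Theta(d^{3(1-2\beta)/2})$. This is consistent with gradient descent approaching gradient flow as $\alpha\to0$ at fixed $\omega$, since Theorem 4.3 ties $\omega$ to $\alpha$. The choice that gives the fastest rank reduction can thus have a polynomial statistical cost.

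**Linear bias without margin maximization.** Under (1), the linear limit is also the global optimum of (2). The two properties separate as $\theta$ grows.

**Corollary 5.1.** *Suppose $4\mid m$. In part 1 of Theorem 4.2 or Theorem 4.3, with high probability, every limit direction has normalized margin $\min_iq_i/\|W\|_F$ at most $O(\theta^{-1/2})$ times the maximum.*

The gap reaches order $\sqrt{\log n}$ for gradient flow and $n^{1/6-o(1)}$ for gradient descent. The proof is in Appendix C.1.

## 6 Conclusion

On high-dimensional XOR data, the linear bias of leaky ReLU networks ends at three different sample sizes: one for KKT points, one for gradient flow, and one for gradient descent with a dominant first step. Our results assume a fixed second layer and $d=\tilde\Omega(n^2)$, and the algorithmic thresholds assume a small initialization. We do not know whether the threshold $\frac12\log n$ persists when $d$ is closer to $n$, or how it moves towards $n^{1/3}$ as the step size grows.

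## Appendix A: Preliminaries for the Proofs

With high probability $y_i=\tilde y_i$ for all training samples, so we may take the training labels to be $\tilde y_i$. Thus $x_i=\tau_i\mu_{y_i}+\xi_i$. Denote the classes by $I_y=\{i:y_i=y\}$ and the clusters by $\mathcal C_{y,\tau}=\{i\in I_y:\tau_i=\tau\}$. Define $G$ and $E$ by
$$G_{ik}=\frac{y_iy_k\langle x_i,x_k\rangle}d=\mathbb 1[i=k]+\frac sn\tau_i\tau_k\mathbb 1[y_i=y_k]+E_{ik}.$$
Standard tail bounds show that, with high probability,
$$|\mathcal C_{y,\tau}|=\tfrac n4+O(\sqrt{n\log n}),\qquad|\langle\xi_i,\mu_\pm\rangle|=O(\|\mu\|\sqrt{\log n}),\qquad|E_{ik}|\le\eta/n,$$
where $\eta=Cn\sqrt{\log n/d}=O(\log^{-2}n)$. We work on this event and take $n$ large. In particular, $(1-\eta)I\preceq G\preceq(2+s)I$. Note also that $s\le n$.

**Coordinates.** Both KKT points and iterates have the form
$$w_j=w_j^0+\frac{a_j}d\sum_kc_{jk}y_kx_k,\qquad\gamma\Lambda_k\le c_{jk}\le\Lambda_k,$$
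with $W^0=0$ for KKT points and $W^0=W(0)$ for iterates. Put $\Lambda^*=\max_k\Lambda_k$ and $\bar a_j=\operatorname{sign}a_j$. Define
$$p_{ji}=ma_jy_i\langle w_j,x_i\rangle,\qquad\zeta_{ji}=ma_jy_i\langle w_j^0,\xi_i\rangle,\qquad b_j^y=ma_jy\langle w_j^0,\mu_y\rangle+\frac sn\sum_{k\in I_y}\tau_kc_{jk}.$$
Let $\psi_\pm(p)=\frac{1+\gamma}2p\pm\frac{1-\gamma}2|p|$. These functions are strictly increasing and 1-Lipschitz. We have the identities
$$p_{ji}=\zeta_{ji}+c_{ji}+\tau_ib_j^{y_i}+\sum_kE_{ik}c_{jk},\qquad q_i=\frac1m\sum_j\psi_{\bar a_jy_i}(p_{ji}).\tag{3}$$
The sum involving $E$ is at most $\eta\Lambda^*$ in absolute value. With $F_{y,\tau}=\frac1m\sum_j\psi_{\bar a_jy}(\tau b_j^y)$, we also have, for $s\ge c$,
$$yf(\tau\mu_y;W)=F_{y,\tau}+O(\eta\Lambda^*),\qquad\|W-W^0\|_F\le\sqrt{(2+s)n/d}\;\Lambda^*=O(s\Lambda^*/\|\mu\|).\tag{4}$$

We say that neuron $j$ is *matched* to class $y$ if $\bar a_j=y$. Let $\sigma_{ji}\in[\gamma,1]$ be the subgradient of $\phi$ used at $\langle w_j,x_i\rangle$.

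- If $j$ is matched to $y_i$, then $\sigma_{ji}=1$ when $p_{ji}>0$, and $\sigma_{ji}=\gamma$ when $p_{ji}<0$.
- If $j$ is unmatched, these two values are exchanged.

Following [SBG21], *agreement* means that $p_{ji}>0$ for all $j,i$. We write $\bar\sigma_{ji}$ for the slopes under agreement, and $\kappa=\frac1m\sum_j\bar\sigma_{ji}^2=\frac{1+\gamma^2}2$.

**Lemma A.1.** *If $yf(\tau\mu_y;W)\ge c\|\mu\|\|W\|_F>0$ for all $y,\tau$, then $\mathrm{err}(W)\le\exp(-c'\|\mu\|^2)$.*

*Proof.* By Cauchy–Schwarz, $|f(\tau\mu_y+\xi;W)-f(\tau\mu_y;W)|\le\|W\xi\|$. Gaussian concentration gives $\mathbb P(\|W\xi\|\ge(1+v)\|W\|_F)\le e^{-v^2/2}$. Take $v=c\|\mu\|-1$ and add $\mathbb P(y\ne\tilde y)$. ∎

## Appendix B: Proof of Theorem 3.2

The KKT conditions say that $c_{ji}=\sigma_{ji}\lambda_i$, with $\lambda_i\ge0$, $q_i\ge1$ and $\lambda_i(q_i-1)=0$. Since $\psi_{\bar a_jy_i}(p_{ji})=\sigma_{ji}p_{ji}$, we have
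$$q=K\lambda,\qquad K_{ik}=G_{ik}\cdot\frac1m\sum_j\sigma_{ji}\sigma_{jk}.$$
For any slopes in $[\gamma,1]$, we have $K\succeq\gamma^2(1-\eta)I$. The off-diagonal entries of $K$ are $O(1/n)$, because $s=O(1)$ here. Hence every principal submatrix $K'$ satisfies
$$\|v\|_\infty\le C\|K'v\|_\infty\quad\text{for all }v.\tag{5}$$
Indeed, $\|v\|_1\le\sqrt n\|v\|_2\le Cn\|K'v\|_\infty$ and $K_{ii}|v_i|\le|(K'v)_i|+C\|v\|_1/n$.

**Part 1.** Applying (5) on the support of $\lambda$ gives $\lambda_i=O(1)$. Fix a class $y$ and omit it from the notation. By (3),
$$p_{ji}=\sigma_{ji}\lambda_i+\tau_ib_j+o(1).$$
All $o(1)$ terms are uniform over indices and KKT points. Let $\bar\lambda_\tau$ be the mean of $\lambda_i$ over $\mathcal C_\tau$, and let $X=\frac s4(\bar\lambda_+-\bar\lambda_-)$.

*Claim.* If $X\ge-o(1)$, then:

- (a) $b_j\ge X-o(1)$ for matched $j$;
- (b) $b_j\ge-o(1)$ for unmatched $j$;
- (c) $\lambda_k\ge1/\kappa-o(1)$ for $k\in\mathcal C_-$.

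For (a), let $\beta=\max(-b_j,0)$. If $k\in\mathcal C_+$ has $\sigma_{jk}<1$, then $p_{jk}\le0$, so $\gamma\lambda_k\le\beta+o(1)$. Thus $c_{jk}\ge\lambda_k-\frac{1-\gamma}\gamma\beta-o(1)$ on all of $\mathcal C_+$. Since $c_{jk}\le\lambda_k$ on $\mathcal C_-$, we get $b_j\ge X-\theta\beta-o(1)$. As $\theta\le1-\varepsilon$, this forces $\beta=o(1)$, and (a) follows.

For (b), suppose $b_j<0$. If $k\in\mathcal C_-$ has $\sigma_{jk}>\gamma$, then $p_{jk}\le0$, so $\lambda_k=o(1)$. Thus $c_{jk}\le\gamma\lambda_k+o(1)$ on $\mathcal C_-$, which gives $b_j\ge\gamma X-o(1)$.

For (c), note that $\psi_{\bar a_jy}(p_{jk})\le\bar\sigma_{jk}^2\lambda_k+o(1)$. This is trivial if $p_{jk}\le0$, and otherwise it follows from (a) and (b). Averaging over $j$ gives $1\le q_k\le\kappa\lambda_k+o(1)$. The claim is proved.

By symmetry, assume $\bar\lambda_+\ge\bar\lambda_-$. By (c), some $i\in\mathcal C_+$ has $\lambda_i\ge1/\kappa-o(1)$. For this $i$, all $p_{ji}$ are positive, and
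$$1=q_i\ge\kappa\lambda_i+X/2-o(1).$$
Hence $X=o(1)$, and the claim also applies with the two clusters exchanged. So $b_j=o(1)$ for all $j$, and $\lambda_i\ge1/\kappa-o(1)$ throughout the class.

It follows that every KKT point is in agreement and has $q=\mathbf 1$. Agreement determines $K$, hence $\lambda=K^{-1}\mathbf 1$, hence $W$. Neurons of the same sign coincide and $f\not\equiv0$, so $W$ is collapsed. Problem (2) is feasible because the $x_i$ are linearly independent. It therefore has a global optimum, which must be this KKT point.

Finally, $G\succeq(1-\eta)I$ gives $\|\dot W\|_F^2\ge cdn^{-2}\sum_i(1+e^{q_i})^{-2}$ along any gradient flow. This is bounded away from zero while $\hat L\ge\log(2)/n$. So the loss falls below that level, and Theorem 3.1 gives convergence.

**Part 2.** Assign $m/4$ matched neurons to each cluster. Set $\sigma_{ji}=1$ if $i$ lies in the cluster assigned to $j$, and $\sigma_{ji}=\gamma$ otherwise. If all multipliers were $1$, then (3) would give, up to $o(1)$,
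$$p_{ji}=\begin{cases}1+\gamma\theta&\text{on the assigned cluster,}\\\gamma(1-\theta)&\text{on the opposite cluster,}\\\gamma&\text{on the other class.}\end{cases}$$
Therefore $(K\mathbf 1)_i=\kappa'+o(1)$, where $\kappa'=\frac14\big(1+3\gamma^2+\gamma(1-\gamma)\theta\big)$.

Let $\lambda=K^{-1}\mathbf 1$. By (5), $\lambda_i=1/\kappa'+o(1)$. The actual values $p_{ji}$ are thus the displayed ones divided by $\kappa'$, up to $o(1)$. Since $\theta\ge1+\varepsilon$, their signs are consistent with the chosen slopes. We have constructed a KKT point.

Its rank is four because the $4\times4$ matrix $(1-\gamma)I+\gamma\mathbf 1\mathbf 1^\top$ is invertible. Moreover, $F_{y,\tau}=\gamma(1-\gamma)\theta/(4\kappa')+o(1)$. The test error bound follows from (4) and Lemma A.1. ∎

## Appendix C: The Late Phase of Training

We treat both algorithms together. A dot denotes the time derivative for gradient flow and the forward difference for gradient descent. Let $g_i=1/(1+e^{q_i})$. Let $h=\alpha d/n\le n^{-2}$ for gradient descent, and $h=0$ for gradient flow. Starting from zero,
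$$\dot c_{ji}=\sigma_{ji}\dot\Lambda_i,\qquad\dot\Lambda_i=\begin{cases}(d/n)g_i&\text{for gradient flow,}\\hg_i&\text{for gradient descent.}\end{cases}$$
We always have $\Lambda^*\to\infty$. Otherwise $W$ would be bounded, the $g_i$ would be bounded below, and $\Lambda^*$ would diverge after all.

**Lemma C.1** (Barrier). *Let $R$ be nondecreasing on $[t_0,T]$, and let $V(t_0)\le R(t_0)$. Suppose $\dot V(t)\le0$ at (almost) every $t<T$ with $V(t)>R(t)$. If time is continuous and $V$ is absolutely continuous, then $V\le R$ on $[t_0,T]$. If time is discrete and $\dot V\le h'$ with $h'\ge0$, then $V\le R+h'$ on $[t_0,T]$.*

*Proof.* Given $t$, let $t'\le t$ be the last time with $V(t')\le R(t)$. Between $t'$ and $t$, the function $V$ does not increase, except possibly in the first discrete step. ∎

### C.1 Agreement persists

**Lemma C.2.** *Suppose $s=O(n^{1/3})$, and that $0<p_{ji}(t_1)\le1/n$ for all $j,i$ at some time $t_1$. Then the trajectory collapses.*

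*Proof.* Let $\lambda_i=\Lambda_i(t)-\Lambda_i(t_1)$ and $\lambda^*=\max_i\lambda_i$. Let $X_y=\frac s4(\bar\lambda_{y,+}-\bar\lambda_{y,-})$, where the bars denote cluster means. Put
$$\eta'=\eta+s\sqrt{\log n/n}=o(1),\qquad R=1/n+\eta'\lambda^*.$$
Let $T\le\infty$ be the first time after $t_1$ at which agreement fails. By (3),
$$p_{ji}(t)=p_{ji}(t_1)+\bar\sigma_{ji}(\lambda_i+\tau_iX_{y_i})+O(\eta'\lambda^*)\quad\text{for }t_1\le t\le T.\tag{6}$$
For $t<T$, it follows that $q_i=\kappa(\lambda_i+\tau_iX_{y_i})+O(R)$. A discrete step changes $\lambda_i$ and $X_y$ by $O(1/n)$. We apply Lemma C.1 three times, with successively larger constants.

1. Let $i,k$ lie in the same cluster. If $\lambda_i-\lambda_k>CR$, then $q_i>q_k$, so $\dot\lambda_i<\dot\lambda_k$. Hence $|\lambda_i-\lambda_k|=O(R)$ within each cluster.
2. Suppose $\tau X_y>CR$. By step 1, $\lambda_i\ge\lambda_k-O(R)$ for all $i\in\mathcal C_{y,\tau}$ and $k\in\mathcal C_{y,-\tau}$. So $q_i>q_k$ for all these pairs, and $\tau\dot X_y\le0$. Hence $X_y=O(R)$.
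3. Now $q_i=\kappa\lambda_i+O(R)$ for every $i$. The argument of step 1 applies to all pairs and gives $\lambda_i=\lambda^*+O(R)$.

By (6), $p_{ji}(t)\ge\gamma\lambda^*-O(R)>0$ whenever $\lambda^*(t)\ge C/n$. If instead $\lambda^*(t)<C/n$, then $q_i=O(1/n)$ on $[t_1,t)$. In that case $\lambda_i=(1+O(1/n))\lambda^*$ and $X_y=o(\lambda^*)$, so (6) gives $p_{ji}(t)\ge p_{ji}(t_1)>0$. Therefore $T=\infty$.

We conclude that $q_i\ge\kappa\lambda^*/2\to\infty$ for large $t$. Neurons of the same sign receive identical updates after $t_1$, so they coincide in every limit direction. Also, $\|W\|_F/\lambda^*$ stays bounded as $t\to\infty$, so every limit direction has positive margin. Every limit direction is therefore collapsed. By dominated convergence, $\mathrm{err}$ is continuous at collapsed networks, so $\mathrm{err}(W(t))\to1/2$. ∎

*Proof of Corollary 5.1.* Both collapse results are proved through Lemma C.2. In that proof, for large $t$, we have $q_i=O(\lambda^*)$ and
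$$\|W(t)-W(t_1)\|_F^2\ge(1-\eta)\gamma^2\sum_i\lambda_i^2/d\ge cn(\lambda^*)^2/d.$$
The limiting normalized margin is thus $O(\sqrt{d/n})$. For comparison, take rows $\pm\mu_{\bar a_j}/\sqrt m$, with $m/4$ of each of the four types. This network has $\|W\|_F=\|\mu\|$ and $q_i=\frac{1-\gamma}4\|\mu\|^2(1+o(1))$. Its normalized margin has order $\|\mu\|=\sqrt{sd/n}$. ∎

### C.2 Specialization persists

**Lemma C.3.** *Suppose $s\to\infty$, and that the following hold at some time $t_1$.*

- *We have $0<\Lambda^*(t_1)\le n^{-2}$, and all $|\zeta_{ji}|$ and $|b_j^y(0)|$ are at most $\Lambda^*(t_1)$.*
- *For every $y,\tau$, there is a set $J_{y,\tau}$ of at least $m/8$ neurons matched to $y$ with $\tau b_j^y(t_1)\ge4\Lambda^*(t_1)$.*

*Then the trajectory learns.*

*Proof.* By (3), for $t\ge t_1$,
$$|p_{ji}-\tau_ib_j^{y_i}|\le3\Lambda^*,\qquad|q_i-F_{y_i,\tau_i}|\le3\Lambda^*.\tag{7}$$
Define
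$$A_{y,\tau}=\frac sn\sum_{i\in\mathcal C_{y,\tau}}\Lambda_i,\qquad A_y=A_{y,+}+A_{y,-},\qquad A=\max_yA_y,\qquad U_{y,\tau}=A_{y,\tau}-\gamma A_{y,-\tau}.$$
Since all slopes lie in $[\gamma,1]$, every neuron satisfies
$$\tau\dot b_j^y\le\dot U_{y,\tau}.\tag{8}$$
By (7), after $t_1$ equality holds in two cases: when $j$ is matched and $\tau b_j^y>3\Lambda^*$, and when $j$ is unmatched and $\tau b_j^y<-3\Lambda^*$.

**Step 1: nearly equal weights.** Let $t_2>t_1$ be the first time with $\Lambda^*\ge c_0/s$, where $c_0>0$ is a small constant. On $[0,t_2]$ we have $s\Lambda^*\le2c_0$, so $|q_i|\le3c_0$ by (3). If $c_0$ is small enough, then on this interval
$$\dot U_{y,\tau}\ge\tfrac{1-\gamma}4\dot A_y,\qquad\dot A_y\ge\tfrac s4\max_i\dot\Lambda_i,\qquad|b_j^y|\le1.$$
By the equality case of (8), $\tau b_j^y-4\Lambda^*$ is nondecreasing on $[t_1,t_2]$ for $j\in J_{y,\tau}$. At time $t_2$ we have $U_{y,\tau}\ge\frac{1-\gamma}4A_y$ and $c_0/4\le A_y\le2c_0$.

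For $t\ge t_2$, we have $sn^{-2}\le1/s=O(\Lambda^*(t))$. So the values of $b_j^y$ and $U_{y,\tau}$ up to time $t_1$ are $O(\Lambda^*(t))$. The same holds for the change in $b_j^y$, $U_{y,\tau}$ or $A_y$ in any discrete step.

**Step 2: no sample dominates.** Let $i,k$ lie in the same cluster. If $\gamma\Lambda_i-\Lambda_k>2\eta\Lambda^*+2n^{-2}$, then (3) gives $p_{ji}>p_{jk}$ for every $j$, and so $g_i<g_k$. Lemma C.1 yields $\gamma\Lambda_i-\Lambda_k\le2\eta\Lambda^*+3n^{-2}$. Applying this with $\Lambda_i=\Lambda^*$ shows that
$$\Lambda^*=O(A/s)\qquad\text{for }t\ge t_2.\tag{9}$$

Now fix the constants
$$\delta=\tfrac{1-\gamma}{16},\qquad c_1=\tfrac{(1-\gamma)\delta}2,\qquad C_1=\tfrac2\gamma\log\tfrac4\gamma,\qquad M=\max\{2/c_1,\,2e^{C_1}\}.$$
Let $T\le\infty$ be the first time after $t_2$ at which either $A\ge2MA_y$ for some $y$, or $\tau b_j^y\le3\Lambda^*$ for some $y,\tau$ and $j\in J_{y,\tau}$. We shall show that $T=\infty$. On $[t_2,T]$, (9) gives $\Lambda^*=o(A_y)$ for both classes.

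Fix $y$, and omit it from $b,U,F,J,\mathcal C$. By (8),
$$\tau b_j\le U_\tau+O(\Lambda^*)\ \text{ for all }j,\qquad\tau b_j=U_\tau+O(\Lambda^*)\ \text{ for }j\in J_\tau.\tag{10}$$
Let $D=\frac1m\sum_jb_j$. We shall use the identities
$$F_\tau=\frac{1+\gamma}2\tau D+\frac{1-\gamma}{2m}\sum_j\bar a_jy\,|b_j|,\qquad\frac{U_++U_-}8=2\delta A_y.\tag{11}$$

**Step 3: both directions keep growing.** Applying (10), with equality on $J_{-\tau}$, gives $\tau D\le U_\tau-2\delta A_y+O(\Lambda^*)$. Suppose $U_\tau<\delta A_y$. Then
$$F_\tau-F_{-\tau}=(1+\gamma)\tau D<-6\Lambda^*.$$
By (7), every weight $g_i$ in $\mathcal C_\tau$ exceeds every weight in $\mathcal C_{-\tau}$. Hence $\dot A_{y,\tau}\ge(1-o(1))\dot A_{y,-\tau}$, and so $\dot U_\tau\ge\delta\dot A_y$. Lemma C.1 gives
$$U_\tau\ge\delta A_y-O(\Lambda^*).\tag{12}$$

**Step 4: $D$ controls the unmatched neurons.** Let $D^*(t)=\max_{t'\le t}|D(t')|$. Suppose $j$ is unmatched and $\tau b_j(t)<-3\Lambda^*(t)$. Let $t'$ be the last time in $[t_1,t]$ with $\tau b_j(t')\ge-3\Lambda^*(t)$, or let $t'=t_1$ if there is none. Between $t'$ and $t$, apart from one discrete step, (8) gives $\tau\dot b_j=\dot U_\tau\ge\tau\dot D$. Hence every unmatched neuron satisfies $|b_j|\le2D^*+O(\Lambda^*)$. Together with (10) and (11), this gives
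$$F_\tau\ge\tfrac{1+\gamma}2\tau D-\tfrac{1-\gamma}2D^*+2c_1A_y-O(\Lambda^*).\tag{13}$$

**Step 5: $D$ is small.** Let $R=\max\{(1-\gamma)D^*,\,C_1+6\Lambda^*\}$, and suppose $\tau D>R$. Take $i\in\mathcal C_\tau$ and $k\in\mathcal C_{-\tau}$. By (13) and (7), $q_i\ge\frac\gamma2\tau D\ge\log\frac4\gamma$. By (11) and (7), $q_i-q_k\ge C_1\ge\log\frac4\gamma$. Therefore
$$g_i/g_k\le e^{-q_i}+e^{q_k-q_i}\le\gamma/2,$$
and $\tau\dot D\le\dot U_\tau\le0$. Since $D^*(t_2)\le1\le C_1$, Lemma C.1 gives $D^*\le R+O(\Lambda^*)$. It follows that $D^*\le C_1+O(\Lambda^*)$. Using (13), (7) and $|b_j|\le A_y+\Lambda^*$, we obtain
$$F_{y,\tau}\ge c_1A_y-C_1,\qquad c_1A_y-C_1\le q_i\le2A_y\quad(i\in I_y).\tag{14}$$

**Step 6: the classes stay balanced.** Suppose $A_y>MA_{-y}$. By (14), $q_k\le q_i+C_1$ for all $i\in I_y$ and $k\in I_{-y}$. Thus $g_i\le e^{C_1}g_k$, and $\dot A_y\le M\dot A_{-y}$. Lemma C.1 gives $A_y\le MA_{-y}+O(\Lambda^*)$.

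This rules out the first condition in the definition of $T$. Equations (10) and (12) rule out the second. Hence $T=\infty$.

Finally, $A\to\infty$ by (9), so $\hat L\to0$ by (14). For large $t$, (4), (9) and (14) give $yf(\tau\mu_y;W)\ge cA$ and $\|W\|_F=O(A/\|\mu\|)$. Lemma A.1 completes the proof. ∎

## Appendix D: Proof of Theorem 4.2

### D.1 Concentration for random initialization

Define
$$r=\omega\sqrt{md},\qquad r_j=\sqrt m\|w_j(0)\|,\qquad Z_{ji}=\frac{\zeta_{ji}}{r_j},\qquad B_j^y=\frac{b_j^y(0)}{r_j},\qquad\rho=\sqrt{\frac{1+s}n}.$$
For fixed $j$, given $W(0)$ and the cluster assignments, the $Z_{ji}$ are independent standard Gaussians. Let
$$\Delta_j=\max_{y,\tau}\sup_H\Big|\tfrac4n\#\{i\in\mathcal C_{y,\tau}:Z_{ji}\in H\}-\mathbb P(\mathsf N(0,1)\in H)\Big|,$$
where $H$ ranges over all intervals, bounded or not.

The Dvoretzky–Kiefer–Wolfowitz inequality [Mas90] says that the empirical distribution function of $n$ independent samples has uniform error above $v$ with probability at most $2e^{-2nv^2}$. Apply it to $\Phi(Z_{ji})$ plus the index in $\{0,1,2,3\}$ of the cluster of $i$. This gives
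$$\mathbb P(\Delta_j>v/\sqrt n)\le2e^{-v^2/32}.\tag{15}$$

The variable $B_j^y/\sqrt{s/n}$ is $\sqrt d$ times a coordinate of a uniform unit vector. It is symmetric, uniformly subgaussian and asymptotically standard Gaussian. These variables are independent across $j$.

**Lemma D.1.** *With high probability, for all $j,i,y,\tau$ and all intervals $H$,*
$$r_j=(1+o(1))r,\qquad Z_{ji}=O(\sqrt{\log n}),\qquad B_j^y=O(\rho\sqrt{\log n}),\qquad\Delta_j=O\big(\sqrt{\log n/n}\big),$$
*and*
$$\sum_{k\in\mathcal C_{y,\tau}:\,Z_{jk}\in H}E_{ik}=O(\eta\rho).\tag{16}$$

*Proof.* The first four bounds follow from the tail bounds and a union bound. For (16), note that $\eta\rho=C\sqrt{(1+s)n\log n/d}$. The term $k=i$ is at most $\eta/n$. For $k\ne i$,
$$dy_iy_kE_{ik}=\tau_k\langle\xi_i,\mu_{y_k}\rangle+\langle x_i,\xi_k\rangle.$$
The first term contributes $O(n\|\mu\|\sqrt{\log n}/d)=O(\eta\rho)$ to the sum.

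Split $\xi_k$ into its components parallel and orthogonal to $w_j(0)$. The parallel components contribute $O(n\log n/d)$, by the bounds on $Z$ and $B$. For the orthogonal components, condition on $W(0)$, the cluster assignments, $x_i$ and $(Z_{jk})_k$. There are then $O(n^2)$ possible index sets. For each of them, the contribution is a centered Gaussian with variance at most $n\|x_i\|^2/d^2=O(n/d)$. A union bound finishes the proof. ∎

Let $\iota\to0$ be any sequence with $\iota\ge\log^{-1/8}n$. Call neuron $j$ *typical* if $|B_j^{\bar a_j}|\ge\iota\rho$ and $\Delta_j\le\iota^2\rho$. Let $J_{y,\tau}$ be the set of typical neurons with $\bar a_j=y$ and $\operatorname{sign}B_j^y=\tau$.

**Lemma D.2.** *If $s\ge c\log n$, then with probability at least $1-4e^{-m/36}-o(1)$, each $J_{y,\tau}$ has at least $m/8$ elements.*

*Proof.* Each neuron is typical with probability $1-o(1)$, by (15) and asymptotic normality. By Markov's inequality, with high probability at most $m/24$ neurons are atypical. The number of neurons with $\bar a_j=y$ and $\operatorname{sign}B_j^y=\tau$ is binomial with parameters $m/2$ and $1/2$. By Hoeffding's inequality, it is below $m/6$ with probability at most $e^{-m/36}$. ∎

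### D.2 Reduction to a scalar inequality

We work on the event of Lemma D.1. Recall that $r\le n^{-3}$, and let $t_1=2nr\log n/d$. On $[0,t_1]$ we have $\Lambda_i\le2r\log n$. By (3),
$$p_{ji}=O(n^{-2}\log n),\qquad g_i=\tfrac12+O(n^{-2}\log n).\tag{17}$$
In particular, $\Lambda^*(t_1)=(1+o(1))r\log n$. So the first hypothesis of Lemma C.3 holds at $t_1$.

Fix a neuron $j$ and omit its index. Rescale time as $u=\frac{\gamma d}{2nr_j}t$, so that $t_1$ becomes $u_1=(1+o(1))\gamma\log n$. Define
$$S_i(u)=\frac1\gamma\int_0^u\sigma_i\in[u,u/\gamma],\qquad B^y(u)=B_j^y+\frac sn\sum_{k\in I_y}\tau_kS_k(u),\qquad P_i=\frac{p_{ji}}{r_j}.$$
By (17), $c_{ji}/r_j=S_i+O(n^{-2}\log^2n)$. Hence $b_j^y/r_j=B^y+o(1)$, and (3) becomes
$$P_i=Z_i+S_i+\tau_iB^{y_i}+e_i,\qquad e_i=\sum_kE_{ik}S_k+O(n^{-1}\log^2n).\tag{18}$$

**Lemma D.3.** *On $[0,u_1]$ we have $\max_i|e_i|=O(\rho/\sqrt{\log n})$.*

*Proof.* The $e_i$ are continuous and vanish at $0$. It therefore suffices to prove the bound at a time $u$ up to which $\max_i|e_i|\le\rho$. Let $i,k$ lie in the same cluster, with $Z_i>Z_k+2\rho$. By (18), $P_i-P_k>S_i-S_k$ on $[0,u]$.

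- In the matched class, $P_i>P_k$ implies $\sigma_i\ge\sigma_k$. So $S_i-S_k$ is nondecreasing while $P_i>P_k$, and this inequality can never fail. Hence $S_i\ge S_k$.
- In the unmatched class, $S_i>S_k$ implies $P_i>P_k$, and so $\sigma_i\le\sigma_k$. Hence $S_i\le S_k$.

Consequently, each set $\{k\in\mathcal C_{y,\tau}:S_k(u)>v\}$ agrees with a set of the form in (16), except for indices whose $Z_k$ lie in one interval of length $2\rho$. There are at most $n(\rho+\Delta_j)=O(n\rho\sqrt{\log n})$ such indices. Using $|E_{ik}|\le\eta/n$ on them, we get
$$\sum_kE_{ik}S_k=\int_0^{u/\gamma}\sum_{k:S_k>v}E_{ik}\,\mathrm dv=O(\eta\rho\log^{3/2}n)=O(\rho/\sqrt{\log n}).\qquad∎$$

Put $\nu=\Delta_j+\max_{i,\,u\le u_1}|e_i(u)|$. Fix a class $y$ and omit it. Write $\sigma_k=\gamma+(1-\gamma)\chi_k$ with $\chi_k\in[0,1]$. Then, almost everywhere,
$$B'=\theta\Big[\frac4n\sum_{k\in I_y}\tau_k\chi_k+O(\nu)\Big].\tag{19}$$

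**Lemma D.4.** *Let $B^*(u)=\max_{v\le u}|B(v)|$.*

1. *For the matched class, for both signs $\tau$ and almost every $u\le u_1$,*
$$\tau B'(u)\ge\theta\Big[\Phi\big(u+\tau B(u)\big)-\Phi\Big(\max_{v\le u}\{v-\tau B(v)\}\Big)-C\nu\Big].\tag{20}$$
2. *For the unmatched class, $B^*(u)\le|B(0)|+C\theta\nu u$ for all $u\le u_1$.*

*Proof.* Part 1. If $k\in\mathcal C_\tau$ and $Z_k+u+\tau B(u)>\nu$, then $P_k(u)>0$, so $\chi_k=1$. Now let $k\in\mathcal C_{-\tau}$ satisfy $Z_k+\max_{v\le u}\{v-\tau B(v)\}<-\nu$. At a first time $v\le u$ with $P_k(v)\ge0$ we would have $S_k(v)=v$, contradicting (18). So $P_k(u)<0$ and $\chi_k=0$. Counting these two sets of indices in (19) gives (20).

Part 2. Consider a time with $\tau B(u)=B^*(u)$. Every $k\in\mathcal C_{-\tau}$ with $Z_k<-u/\gamma-\nu$ has $P_k(u)<0$, and so $\chi_k=1$. If $k\in\mathcal C_\tau$ has $\chi_k>0$, then $P_k(u)\le0$. For $v<u-2\nu$, (18) then gives
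$$P_k(v)\le P_k(u)-(u-v)+2\nu<0.$$
Hence $S_k(u)\ge(u-2\nu)/\gamma$, which forces $Z_k\le-u/\gamma+3\nu/\gamma$. By (19), $\tau B'(u)\le C\theta\nu$. At almost every $u$, the derivative of $B^*$ is either zero or equal to $\tau B'(u)$ for such a sign $\tau$. Integrating proves the claim. ∎

### D.3 Below the threshold

Suppose $\theta\le(\frac12-\varepsilon)\log n$. For every neuron and both classes, $|B(0)|+\nu=O(\log n/\sqrt n)$. For the unmatched class, Lemma D.4 gives $B^*(u_1)=o(1)$.

For the matched class, apply (20) with both signs. Since $\Phi'$ is 1-Lipschitz,
$$(B^*)'\le\theta\big[\Phi(u+B^*)-\Phi(u-B^*)+C\nu\big]\le2\theta\big(\Phi'(u)+B^*\big)B^*+C\theta\nu.$$
Note that $2\int_0^\infty\Phi'=1$. As long as $B^*\le\log^{-2}n$, Grönwall's inequality gives
$$B^*\le\big(|B(0)|+C\theta\nu u_1\big)\exp\big(\theta+2\theta u_1\log^{-2}n\big)=O(n^{-\varepsilon}\log^3n).$$
This is $o(\log^{-2}n)$, so the bound holds up to $u_1$.

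By (18), $P_i(u_1)\ge u_1-O(\sqrt{\log n})>0$ for every sample and every neuron. Together with (17), this verifies the hypothesis of Lemma C.2. Part 1 follows.

### D.4 Above the threshold

Suppose $\theta\ge(\frac12+\varepsilon)\log n$, and take $\iota=\log^{-1/8}n$. Consider a typical neuron and its matched class. By symmetry, assume $B(0)>0$. Then
$$B(0)\ge n^{-1/2},\qquad\nu=o\big(\min\{B(0),1\}\big).$$

**Amplification.** Define the constant $u_0$ by $(1+\varepsilon)(\Phi(u_0)-\frac12)=\frac12$. We claim that there is $u_2\le u_0$ such that $B\ge0$ on $[0,u_2]$ and $B(u_2)\ge\max\{B(0)/2,\log^{-2}n\}$.

If $B(0)\ge\log^{-2}n$, take $u_2=0$. Otherwise, let
$$\underline B(u)=\tfrac12B(0)\,n^{(1+\varepsilon)(\Phi(u)-1/2)},$$
and let $u_2$ be the time at which $\underline B$ reaches $\log^{-2}n$. We have $u_2\le u_0$ because $\underline B(u_0)\ge\frac12$. On $[0,u_2]$ we have $\underline B'\le1$, so $v-\underline B(v)$ is nondecreasing. As long as $B\ge\underline B$, (20) therefore gives
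$$B'\ge\theta\big[\Phi(u+\underline B)-\Phi(u-\underline B)-C\nu\big]\ge(2-o(1))\,\theta\,\Phi'(u)\underline B\ge\underline B'.$$
So $B-\underline B$ is nondecreasing and stays positive on $[0,u_2]$. This proves the claim.

**Escape.** Let $u_3=u_0+1$. On $[u_2,u_3]$, as long as $B\ge B(u_2)/2$, (20) gives
$$B'\ge\theta\big[\Phi(u+B)-\Phi(u)-C\nu\big]\ge c\theta\min\{B,1\}.$$
Thus $B$ increases, is at least $1$ after time $O(\log\log n/\theta)=o(1)$, and satisfies $B(u_3)\ge c\theta/2>u_3$.

As long as $B(v)\ge v$ on $[u_3,u]$, the maximum in (20) is at most $u_3$. Hence
$$B'\ge\theta\big[\Phi(2u_3)-\Phi(u_3)-C\nu\big]\ge c\theta>1.$$
This therefore continues up to $u_1$, and $B(u_1)\ge c\theta(u_1-u_3)$.

Since $\Lambda^*(t_1)/r_j=O(u_1)$ and $\theta\to\infty$, every $j\in J_{y,\tau}$ satisfies $\tau b_j^y(t_1)\ge4\Lambda^*(t_1)$. Lemmas D.2 and C.3 prove part 2. ∎

## Appendix E: Proof of Theorem 4.3

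We use the notation of Appendix D.1 and take $t_1=1$. The assumptions give $h\le n^{-2}$ and $r\le h/\sqrt d\le h/n$. By Lemma D.1, all of $\zeta_{ji}$, $b_j^y(0)$ and $q_i(0)$ are $o(h)$. Hence
$$\Lambda_i(1)=\tfrac h2\big(1+O(n^{-2})\big),$$
and the first hypothesis of Lemma C.3 holds.

The slope $\sigma_{ji}(0)$ is determined by the sign of $Z_{ji}+\tau_iB_j^{y_i}$. Counting these signs in the two clusters of class $y$ gives
$$\frac{b_j^y(1)}{h/2}=\bar a_jy\,\gamma\theta\big(2\Phi(B_j^y)-1\big)+O(\theta\Delta_j)+o(1).\tag{21}$$

**Part 1.** Since $\theta=o(n^{1/3})$, we have $\max_j\theta\Delta_j=o(1)$. For each fixed $v>0$, subgaussianity gives
$$\mathbb P\Big(\max_{j,y}\theta|B_j^y|>v\Big)\le4m\exp(-cv^2n/\theta^3)\to0.$$
So with high probability, $b_j^y(1)=o(h)$ for all $j,y$. By (3),
$$p_{ji}(1)=\tfrac h2\big(\sigma_{ji}(0)+o(1)\big)\in(0,1/n].$$
Lemma C.2 shows that the trajectory collapses.

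**Part 2.** Here $\theta\rho\to\infty$. Let $\iota\to0$ slowly enough that $\iota\theta\rho\to\infty$. For $j\in J_{y,\tau}$, (21) gives
$$\frac{\tau b_j^y(1)}{h/2}\ge c\iota\theta\rho-O(\iota^2\theta\rho)-o(1)\to\infty.$$
Thus $\tau b_j^y(1)\ge4\Lambda^*(1)$. Lemmas D.2 and C.3 show that the trajectory learns. ∎

## References

- [BF24] E. Boursier and N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. arXiv:2401.10791.
- [BGJ21] G. Ben Arous, R. Gheissari and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.
- [CL21] N. Chatterji and P. Long. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. *JMLR*, 2021.
- [FCB23] S. Frei, N. Chatterji and P. Bartlett. Random feature amplification: feature learning and generalization in neural networks. *JMLR*, 2023.
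- [FVB+23] S. Frei, G. Vardi, P. Bartlett, N. Srebro and W. Hu. Implicit bias in leaky ReLU networks trained on high-dimensional data. arXiv:2210.07082.
- [FVBS23] S. Frei, G. Vardi, P. Bartlett and N. Srebro. Benign overfitting in linear classifiers and leaky ReLU networks from KKT conditions for margin maximization. arXiv:2303.01462.
- [Gla24] M. Glasgow. SGD finds then tunes features in two-layer neural networks with near-optimal sample complexity: a case study in the XOR problem. arXiv:2309.15111.
- [GWWM23] M. Glasgow, C. Wei, M. Wootters and T. Ma. Max-margin works while large margin fails: generalization without uniform convergence. *ICLR*, 2023.
- [Has26] I. Hashimoto. Directional convergence, benign overfitting of gradient descent in leaky ReLU two-layer neural networks. arXiv:2505.16204.
- [JT20] Z. Ji and M. Telgarsky. Directional convergence and alignment in deep learning. *NeurIPS*, 2020.
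- [KCG23] Y. Kou, Z. Chen and Q. Gu. Implicit bias of gradient descent for two-layer ReLU and leaky ReLU networks on nearly-orthogonal data. arXiv:2310.18935.
- [KGM+24] K. Karhadkar, E. George, M. Murray, G. Montúfar and D. Needell. Benign overfitting in leaky ReLU networks with moderate input dimension. arXiv:2403.06903.
- [KJW+26] F. Kovačević, H. C. Ji, D. Wu, M. Soltanolkotabi and M. Mondelli. Full-batch gradient descent outperforms one-pass SGD: sample complexity separation in single-index learning. arXiv:2602.02431.
- [LL20] K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.
- [LLWA21] K. Lyu, Z. Li, R. Wang and S. Arora. Gradient descent on two-layer nets: margin maximization and simplicity bias. arXiv:2110.13905.
- [Mas90] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.
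- [MBG18] H. Maennel, O. Bousquet and S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367.
- [MW26] A. Montanari and Z. Wang. Phase transitions for feature learning in neural networks. arXiv:2602.01434.
- [SBG21] R. Sarussi, A. Brutzkus and A. Globerson. Towards understanding learning in neural networks with linear teachers. arXiv:2101.02533.
- [XWF+24] Z. Xu, Y. Wang, S. Frei, G. Vardi and W. Hu. Benign overfitting and grokking in ReLU networks for XOR cluster data. arXiv:2310.02541.
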